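\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sti}{\mathsf{STIT}}
\newcommand{\DS}{\mathsf{DS}_n\mathsf{X}}
\newcommand{\GDS}{\mathsf{G3DS}_n\mathsf{X}}
\newcommand{\rel}{\mathcal{R}}
\newcommand{\RB}{R_{\Box}}
\newcommand{\RI}{R_{[i]}}
\newcommand{\RO}{R_{\otimes_i}}

\title{A Short Proof of Soundness and Completeness\\ for the Deontic STIT Calculi of Ought-implies-Can}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Berkel and Lyon compare readings of Ought-implies-Can by means of labelled sequent calculi $\GDS$ for deontic $\sti$ logic. There is one calculus for each number $n$ of agents and each selection $\mathsf{X}$ from four optional frame conditions. Their main theorem states that these calculi are sound and complete. Its proof grows a search tree in rule-by-rule phases, applies K\"onig's Lemma, and imports a general soundness theorem for non-local systems of rules. This paper gives a self-contained proof of the same theorem, for all $n$, all $\mathsf{X}$ and all sequents, that uses none of these tools. One auxiliary relation symbol per agent makes the only non-local rule local. All rules then share a single form, soundness is an induction on derivations, and a counter-model is read off one sequence of underivable sequents.

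\medskip
\noindent\emph{Keywords:} Deontic logic, $\sti$ logic, Labelled sequent calculus, Systems of rules, Completeness
\end{abstract}

\section{Introduction}\label{sect:intro}

The logic of `Seeing To It That' ($\sti$) describes agency in terms of the choices open to agents at a moment~\cite{BPX}. Since the work of Horty~\cite{Hor}, it has also been a standard setting for the study of obligation. Van Berkel and Lyon~\cite{BL} use it to separate ten readings of the principle of \emph{Ought-implies-Can}. They isolate four frame conditions, \textbf{D2}--\textbf{D5}, and associate a logic $\DS$ and a cut-free labelled calculus $\GDS$ with each set $\mathsf{X}$ of these conditions. Their comparison of the readings rests on one theorem: $\GDS$ derives exactly the sequents that are valid on $\DS$-frames.

The proof in~\cite[Appendix]{BL} adapts a method of Negri~\cite{Neg09}. It grows a reduction tree by cycling through the rules on all open branches, with a separate phase for each rule, and extracts an infinite branch by K\"onig's Lemma. The delicate case is \textbf{D5}, which says that every agent has an ideal choice. This condition is expressed by a \emph{system} of two rules, of which the second may be used only above a matching use of the first. The search must therefore consult its own history, and soundness is obtained from the general theory of such systems~\cite{Neg16}.

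We reprove the theorem in three steps, after recalling the logics (Sect.~\ref{sect:logics}) and the calculi (Sect.~\ref{sect:calculi}). First, we record the permission to use the second \textbf{D5} rule in the sequent itself, as a \emph{mark} (Sect.~\ref{sect:analysis}). Naming a quantified subformula by a new relation symbol is an idea of Skolem's, developed for modal proof theory by Dyckhoff and Negri~\cite{DN}; a different way of localizing systems of rules, through hypersequents, appears in~\cite{CG}. What matters here is that marks can be inserted and erased without changing the inferences of a derivation. Our result is thus about the original calculi.

Second, we observe that with marks all rules, logical and structural, are instances of one scheme. Each rule expresses an implication of the kind studied in coherent logic~\cite{BC,Neg05}, and each implication is a truth condition, a frame condition, or the meaning of a mark. Soundness follows by induction, with no theory of systems of rules.

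Last, since the rules are now local, every inference with an underivable conclusion has an underivable premise. We follow such premises and never build a tree. One argument, common to all rules, shows that the resulting set is saturated (Appendix~\ref{appendix}). This is the classical passage from a consistency property to a Hintikka set~\cite{Smu}, run along a list with infinite repetitions (as in, e.g.,~\cite{DR}). The model that we read off the set is essentially that of~\cite{BL}.

These devices are known individually; our contribution is to combine them into a simpler proof of this theorem. The proof occupies Sect.~\ref{sect:clauses} and Appendix~\ref{appendix}. It covers every rule and frame condition, relies on no cited result, and needs no admissibility of weakening, contraction, substitution or cut. We know of no earlier proof for the whole family other than that of~\cite{BL}. The calculi of~\cite{Lyo,LB} are variants for single-moment frames whose ideal worlds form a non-empty union of choices, so they have no need for a system of rules.

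\section{Deontic STIT Logics}\label{sect:logics}

The definitions in this section and the next come from~\cite{BL}. Throughout, we fix a set $Ag=\{1,\dots,n\}$ of agents and a set $\mathsf{X}\subseteq\{\mathbf{D2},\mathbf{D3},\mathbf{D4},\mathbf{D5}\}$. The letter $\alpha$ ranges over the modalities $\Box$ (settledness), $[i]$ (choice) and $\otimes_i$ (obligation), where $i\in Ag$. We write $\bar\alpha$ for the dual of $\alpha$, that is, for $\Diamond$, $\langle i\rangle$ and $\ominus_i$, respectively.

\begin{definition}[The Language $\mathcal{L}_n$]
With $p$ ranging over a denumerable set of propositional variables, formulae are given by
\[
\phi ::= p \mid \neg p \mid \phi\lor\phi \mid \phi\land\phi \mid \alpha\phi \mid \bar\alpha\phi .
\]
\end{definition}

\begin{definition}[Frames and Models for $\DS$]\label{def:frames}
A \emph{$\DS$-frame} is a non-empty set $W$ with a binary relation $R_\alpha$ for each $\alpha$, such that \textbf{C1}--\textbf{C3}, \textbf{D1} and the conditions in $\mathsf{X}$ hold for all agents and worlds. Here $R_\alpha(w)=\{v\mid R_\alpha wv\}$.
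\begin{center}
\begin{tabular}{ll}
\textbf{C1} & $\RB$ is an equivalence relation.\\
\textbf{C2} & $\RI$ is an equivalence relation contained in $\RB$.\\
\textbf{C3} & If $u_1,\dots,u_n\in\RB(w)$, then $\bigcap_{i\in Ag}\RI(u_i)\neq\emptyset$.\\
\textbf{D1} & If $\RB wv$ and $\RO wu$, then $\RO vu$.\\
\textbf{D2} & $\RO(w)\neq\emptyset$.\\
\textbf{D3} & If $\RO wv$, then $\RB wv$.\\
\textbf{D4} & If $\RO wv$ and $\RI vu$, then $\RO wu$.\\
\textbf{D5} & Some $v\in\RO(w)$ satisfies $\RI(v)\subseteq\RO(w)$.
\end{tabular}
\end{center}
A \emph{$\DS$-model} adds a valuation $V$, which assigns a subset of $W$ to each variable.
\end{definition}

\begin{definition}[Semantics for $\mathcal{L}_n$]\label{def:truth}
In a model, $w\Vdash p$ iff $w\in V(p)$, and $w\Vdash\neg p$ iff $w\notin V(p)$. The connectives $\lor$ and $\land$ are classical. Moreover, $w\Vdash\alpha\phi$ iff $\phi$ is true at every world in $R_\alpha(w)$, and $w\Vdash\bar\alpha\phi$ iff $\phi$ is true at some world in $R_\alpha(w)$.
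\end{definition}

\section{Deontic STIT Calculi}\label{sect:calculi}

Let $Lab$ be a denumerable set of labels. A \emph{sequent} $\rel\vdash\Gamma$ consists of a finite multiset $\rel$ of \emph{relational atoms} $R_\alpha xy$ and a finite multiset $\Gamma$ of \emph{labelled formulae} $x:\phi$, where $x,y\in Lab$.

\begin{definition}[Paths]\label{def:paths}
Given a collection $S$ of expressions, we write $x\sim_i^S y$ if $x$ and $y$ are joined by a finite, possibly empty, path of $\RI$-atoms from $S$, each traversed in either direction. We define $x\sim_\Diamond^S y$ likewise, allowing $\RB$-atoms and the $R_{[j]}$-atoms of all agents $j$.
\end{definition}

\begin{definition}[The Calculi $\GDS$]\label{def:calculi}
The calculus $\GDS$ has the rules below, for all $\alpha$ and $i$. The rules named after \textbf{D2}--\textbf{D5} are included only if the corresponding condition is in $\mathsf{X}$.
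\begin{gather*}
\frac{}{\rel\vdash x:p,\,x:\neg p,\,\Gamma}\,(\mathsf{id})
\qquad
\frac{\rel\vdash x:\phi,\,x:\psi,\,\Gamma}{\rel\vdash x:\phi\lor\psi,\,\Gamma}\,(\lor)
\qquad
\frac{\rel\vdash x:\phi,\,\Gamma\quad\ \rel\vdash x:\psi,\,\Gamma}{\rel\vdash x:\phi\land\psi,\,\Gamma}\,(\land)
\\[1.5ex]
\frac{\rel,R_\alpha xy\vdash y:\phi,\,\Gamma}{\rel\vdash x:\alpha\phi,\,\Gamma}\,(\alpha)
\qquad
\frac{\rel\vdash x:\bar\alpha\phi,\,z:\phi,\,\Gamma}{\rel\vdash x:\bar\alpha\phi,\,\Gamma}\,(\bar\alpha)
\\[1.5ex]
\frac{\rel,R_{[1]}x_1y,\dots,R_{[n]}x_ny\vdash\Gamma}{\rel\vdash\Gamma}\,(\mathsf{IOA})
\qquad
\frac{\rel,\RO xz,\RO uz\vdash\Gamma}{\rel,\RO xz\vdash\Gamma}\,(\mathsf{D1}_i)
\\[1.5ex]
\frac{\rel,\RO xy\vdash\Gamma}{\rel\vdash\Gamma}\,(\mathsf{D2}_i)
\quad
\frac{\rel,\RO xz,\RB xz\vdash\Gamma}{\rel,\RO xz\vdash\Gamma}\,(\mathsf{D3}_i)
\quad
\frac{\rel,\RO xu,\RO xz\vdash\Gamma}{\rel,\RO xu\vdash\Gamma}\,(\mathsf{D4}_i)
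\\[1.5ex]
\frac{\rel,\RO xy\vdash\Gamma}{\rel\vdash\Gamma}\,(\mathsf{D5}^1_i)
\qquad
\frac{\rel,\RO xz\vdash\Gamma}{\rel\vdash\Gamma}\,(\mathsf{D5}^2_i)
\end{gather*}
The label $y$ is always an eigenvariable: it is absent from the conclusion and distinct from the other displayed labels. The remaining side conditions are:
\begin{itemize}
\item $x\sim^\rel_\Diamond z$ for $(\Diamond)$, \ $x\sim^\rel_i z$ for $(\langle i\rangle)$, \ and $\RO xz\in\rel$ for $(\ominus_i)$;
\item $x_j\sim^\rel_\Diamond x_{j+1}$ for all $j<n$ for $(\mathsf{IOA})$, \ and $x\sim^\rel_\Diamond u$ for $(\mathsf{D1}_i)$;
\item $u\sim^\rel_i z$ for $(\mathsf{D4}_i)$ and $(\mathsf{D5}^2_i)$.
\end{itemize}
A \emph{derivation} is a finite tree of inferences, with $(\mathsf{id})$ at the leaves, that obeys the following \emph{global restriction}: each $(\mathsf{D5}^2_i)$ inference with labels $x,u,z$ lies above a $(\mathsf{D5}^1_i)$ inference whose displayed atom is $\RO xu$.\footnote{As in the example and the completeness proof of~\cite{BL}, the path for $(\mathsf{D5}^2_i)$ is taken in that inference's own antecedent, and one use of $(\mathsf{D5}^1_i)$ may support several uses of $(\mathsf{D5}^2_i)$. We have corrected two misprints: a label in $(\lor)$ and the range of the index in $(\mathsf{IOA})$.}
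\end{definition}

\begin{definition}[Sequent Semantics]
Let $M$ be a $\DS$-model and $I\colon Lab\to W$ an \emph{interpretation}. We say that $I$ \emph{realizes} $R_\alpha xy$ if $R_\alpha I(x)I(y)$ holds in $M$, and that $I$ \emph{realizes} $x:\phi$ if $\phi$ is \emph{false} at $I(x)$. It realizes a collection if it realizes each member. The pair $M,I$ is a \emph{counter-model} to $\rel\vdash\Gamma$ if $I$ realizes both $\rel$ and $\Gamma$. A sequent is \emph{valid relative to $\DS$} if it has no counter-model.
\end{definition}

\begin{theorem}[Soundness and Completeness of $\GDS$~\cite{BL}]\label{thm:main}
For every $n$ and every $\mathsf{X}\subseteq\{\mathbf{D2},\mathbf{D3},\mathbf{D4},\mathbf{D5}\}$, the sequents derivable in $\GDS$ are exactly those valid relative to $\DS$.
\end{theorem}

\begin{proof}
The two directions are Thm.~\ref{thm:sound} and Thm.~\ref{thm:complete}. Both use Lem.~\ref{lem:local} below.
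\end{proof}

\section{A Local Analysis of the Calculi}\label{sect:analysis}

We first show why the global restriction stands in the way of a direct proof, and then remove it.

\subsection{The Obstacle}

One would like to argue that an inference with an invalid conclusion has an invalid premise, and that an inference with an underivable conclusion has an underivable premise. For $(\mathsf{D5}^2_i)$, taken by itself, both claims fail.

\begin{example}
Let $n=1$ and $\mathsf{X}=\{\mathbf{D5}\}$, and consider
\[
\frac{R_{\otimes_1}xu,\ R_{[1]}uz,\ R_{\otimes_1}xz\vdash x:\ominus_1\neg p,\ z:p}
     {R_{\otimes_1}xu,\ R_{[1]}uz\vdash x:\ominus_1\neg p,\ z:p}\,(\mathsf{D5}^2_1).
\]
The premise is derivable by $(\ominus_1)$ and $(\mathsf{id})$. The conclusion has a counter-model on $W=\{x,u,z\}$: let $\RB=R_{[1]}$ have the classes $\{x\}$ and $\{u,z\}$, and put $R_{\otimes_1}(w)=V(p)=\{x,u\}$ for every $w$. Condition \textbf{D5} holds because the choice $\{x\}$ is ideal. By soundness, the conclusion is also underivable.
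\end{example}

The conclusion fails to say that the \emph{whole choice} of $u$ is ideal from $x$. We give this statement a name.

\subsection{Marks and Clauses}\label{sect:clauses}

\begin{definition}[Marked Sequents]
A \emph{mark} is an expression $Q_ixy$. A \emph{marked sequent} is a finite multiset of relational atoms, labelled formulae and marks. We identify $\rel\vdash\Gamma$ with the multiset $\rel,\Gamma$. For any collection $S$ of such expressions, put
\[
S^*=S\cup\{\RI xy\mid i\in Ag,\ x\sim^S_i y\}\cup\{\RB xy\mid x\sim^S_\Diamond y\}.
\]
\end{definition}

\begin{definition}[Clauses]\label{def:clauses}
A \emph{clause} is obtained from a row of the following table by fixing all its parameters except the placeholder $y$. Only the rows named after rules of $\GDS$ are used. A clause has a \emph{trigger} $T$ and zero, one or two \emph{alternatives}.
\begin{center}
\renewcommand{\arraystretch}{1.15}
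\begin{tabular}{lll}
Row & Trigger & Alternatives\\ \hline
$(\mathsf{id})$ & $x:p,\ x:\neg p$ & none\\
$(\lor)^\bullet$ & $x:\phi\lor\psi$ & $\{x:\phi,\ x:\psi\}$\\
$(\land)^\bullet$ & $x:\phi\land\psi$ & $\{x:\phi\}$ or $\{x:\psi\}$\\
$(\alpha)^\bullet$ & $x:\alpha\phi$ & $\{R_\alpha xy,\ y:\phi\}$\\
$(\bar\alpha)$ & $x:\bar\alpha\phi,\ R_\alpha xz$ & $\{z:\phi\}$\\ \hline
$(\mathsf{IOA})$ & $\RB x_1x_2,\dots,\RB x_{n-1}x_n$ & $\{R_{[1]}x_1y,\dots,R_{[n]}x_ny\}$\\
$(\mathsf{D1}_i)$ & $\RB xu,\ \RO xz$ & $\{\RO uz\}$\\
$(\mathsf{D2}_i)$ & empty & $\{\RO xy\}$\\
$(\mathsf{D3}_i)$ & $\RO xz$ & $\{\RB xz\}$\\
$(\mathsf{D4}_i)$ & $\RO xu,\ \RI uz$ & $\{\RO xz\}$\\
$(\mathsf{D5}^1_i)$ & empty & $\{\RO xy,\ Q_ixy\}$\\
$(\mathsf{D5}^2_i)$ & $Q_ixu,\ \RI uz$ & $\{\RO xz\}$
\end{tabular}
\end{center}
A clause is \emph{applicable} to a marked sequent $\Lambda$ if $T\subseteq\Lambda^*$. An application has conclusion $\Lambda$ and one premise for each alternative. That premise is formed by adding the alternative, as a multiset, to $\Lambda$, where $y$ is a label occurring neither in $\Lambda$ nor among the parameters. In the rows carrying $\bullet$, one copy of the trigger formula is also deleted.

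A marked sequent is \emph{locally derivable} if it is the root of a finite tree of applications with $(\mathsf{id})$ at the leaves. No global restriction is imposed.
\end{definition}

\begin{lemma}\label{lem:local}
A sequent without marks is derivable in $\GDS$ iff it is locally derivable.
\end{lemma}

\begin{proof}
Apart from the marks, each row restates the rule of the same name: the requirement $T\subseteq\Lambda^*$ expresses the shape of the rule's conclusion together with its side condition.

Given a derivation, add to each of its sequents a mark $Q_ixy$ for every $(\mathsf{D5}^1_i)$ inference below that sequent, where $\RO xy$ is the displayed atom of the inference. By the global restriction, each $(\mathsf{D5}^2_i)$ inference now has the mark it needs. No rule, read upwards, deletes a relational atom, so $Q_ixy$ is always accompanied by $\RO xy$. The marks thus bring no new labels into any sequent, and the eigenvariable conditions still hold. We obtain a local derivation.

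Conversely, take a local derivation whose root has no marks. Every mark used by $(\mathsf{D5}^2_i)$ was then added by a $(\mathsf{D5}^1_i)$ application below it. Erasing all marks therefore leaves a derivation that obeys the global restriction.
\end{proof}

Both halves of Thm.~\ref{thm:main} now come from reading a clause as the implication `if the trigger, then some alternative, for some $y$'. Soundness holds because every model obeys these implications. Completeness holds because every underivable sequent extends to a set that obeys them.

\section{Conclusion}\label{sect:conclusion}

Once the global restriction on \textbf{D5} is recorded in the sequent, the soundness and completeness of all the calculi $\GDS$ follow from one table of clauses. The search tree, its rule-specific phases, K\"onig's Lemma and the general theory of systems of rules can all be omitted.

As in the original proof, the counter-model is countable and is not obtained effectively. The decision procedures proposed as future work in~\cite{BL} require further arguments, such as the loop-checking developed for the single-moment calculi in~\cite{LB}.

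\appendix
\section{Soundness and Completeness Proofs}\label{appendix}

\begin{theorem}[Soundness]\label{thm:sound}
Every sequent derivable in $\GDS$ is valid relative to $\DS$.
\end{theorem}

\begin{proof}
In a $\DS$-model, let an interpretation $I$ realize the mark $Q_ixy$ iff
\[
\RI(I(y))\subseteq\RO(I(x)).
\]
If $I$ realizes the trigger of a clause, then it realizes one of the alternatives, once $I(y)$ is suitably chosen. For the first five rows this is Def.~\ref{def:truth}:
\begin{itemize}
\item $p$ and $\neg p$ are never both false;
\item a false disjunction has two false disjuncts, and a false conjunction has a false conjunct;
\item if $\alpha\phi$ is false, then $\phi$ is false at some $R_\alpha$-successor, and if $\bar\alpha\phi$ is false, then $\phi$ is false at all of them.
\end{itemize}
For $(\mathsf{IOA})$, all the worlds $I(x_j)$ lie in $\RB(I(x_1))$ by \textbf{C1}, so \textbf{C3} supplies $I(y)$. The rows $(\mathsf{D1}_i)$--$(\mathsf{D4}_i)$ and $(\mathsf{D5}^1_i)$ are the conditions \textbf{D1}--\textbf{D5}. The row $(\mathsf{D5}^2_i)$ holds by the meaning of the mark.

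Now suppose that $I$ realizes the conclusion $\Lambda$ of an application. By \textbf{C1} and \textbf{C2} it realizes $\Lambda^*$, and hence the trigger. As $y$ does not occur in $\Lambda$, resetting $I(y)$ as above gives an interpretation that realizes a premise.\footnote{If one lets the eigenvariable coincide with another displayed label, the only new inferences are those adding loops $R_\alpha yy$ (and $Q_iyy$) at a label $y$ absent from $\Lambda$. The argument covers these too: adjoin to the model an isolated world that is reflexive for every relation, and send $y$ to it.} By induction on local derivations, no locally derivable marked sequent is realized in any $\DS$-model. The theorem follows by Lem.~\ref{lem:local}.
\end{proof}

\begin{lemma}\label{lem:saturate}
If a sequent $\Lambda$ is not derivable in $\GDS$, then its members belong to a set $H$, of the form $S^*$, with the following property:
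\begin{quote}
$(\dagger)$ \ If $H$ includes the trigger of a clause, then $H$ includes one of the alternatives of that clause, for some label $y$.
\end{quote}
\end{lemma}

\begin{proof}
There are countably many clauses. Let $c_0,c_1,\dots$ list each of them infinitely often. We define marked sequents $\Lambda_0,\Lambda_1,\dots$, none of which is locally derivable. By Lem.~\ref{lem:local} we may take $\Lambda_0=\Lambda$. If $c_k$ is not applicable to $\Lambda_k$, put $\Lambda_{k+1}=\Lambda_k$. Otherwise, apply it. Since $\Lambda_k$ is not locally derivable, the application has a premise that is not locally derivable, and we let $\Lambda_{k+1}$ be such a premise. Put $H=(\bigcup_k\Lambda_k)^*$.

Let $c$ be a clause with trigger $T\subseteq H$. If $c$ is applied at some step, that step puts one of its alternatives into $H$, as required. Suppose that $c$ is never applied. A formula deleted by a clause occurs in the trigger of no other clause, so no formula of $T$ is ever deleted. Relational atoms and marks are never deleted at all. Since $T$ is finite and paths are finite, it follows that $T\subseteq\Lambda_k^*$ for all sufficiently large $k$. For one such $k$ we have $c_k=c$, so $c$ is applied, a contradiction.
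\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Every sequent valid relative to $\DS$ is derivable in $\GDS$.
\end{theorem}

\begin{proof}
Let $\Lambda$ be underivable, take $H$ from Lem.~\ref{lem:saturate}, and define
\[
W=Lab,\qquad R_\alpha=\{(x,y)\mid R_\alpha xy\in H\},\qquad V(p)=\{x\mid (x:\neg p)\in H\}.
\]
This is a $\DS$-model. Conditions \textbf{C1} and \textbf{C2} hold because $H=S^*$, so that $\RB$ is $\sim^S_\Diamond$ and $\RI$ is $\sim^S_i$. Any worlds $u_1,\dots,u_n\in\RB(w)$ are $\RB$-related to one another, so $(\dagger)$ for $(\mathsf{IOA})$ gives \textbf{C3}. Condition \textbf{D1}, and each of \textbf{D2}--\textbf{D4} that is in $\mathsf{X}$, is literally $(\dagger)$ for the row of that name. If $\mathbf{D5}\in\mathsf{X}$, then for each $x$ the row $(\mathsf{D5}^1_i)$ gives a $y\in\RO(x)$ with $Q_ixy\in H$, and the row $(\mathsf{D5}^2_i)$ gives $\RI(y)\subseteq\RO(x)$.

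Next we show, by induction on $\chi$, that $\chi$ is false at $x$ whenever $(x:\chi)\in H$.
\begin{itemize}
\item If $\chi=\neg p$, then $x\in V(p)$ by definition.
\item If $\chi=p$, then $(x:\neg p)\notin H$ by $(\dagger)$, since $(\mathsf{id})$ has no alternatives. Hence $x\notin V(p)$.
\item If $\chi$ is a disjunction, then $(\dagger)$ and the induction hypothesis make both disjuncts false at $x$. If $\chi$ is a conjunction, they make one conjunct false at $x$.
\item If $\chi=\alpha\phi$, they make $\phi$ false at some $y\in R_\alpha(x)$. If $\chi=\bar\alpha\phi$, they make $\phi$ false at every $z\in R_\alpha(x)$.
\end{itemize}
All members of $\Lambda$ belong to $H$, so the identity interpretation realizes $\Lambda$. Hence $\Lambda$ is not valid.
\end{proof}

\end{document}
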